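\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\rin}{\rho_{\mathrm{in}}}
\newcommand{\bt}{\bm{\theta}}

\title{Gradient Bounds via First Moments in Gaussian Initialized\\ Deep Variational Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep variational quantum circuits with random parameters often have exponentially small gradients. Zhang, Liu, Hsieh, and Tao showed that a narrow Gaussian initialization avoids this problem for local observables, by propagating second-moment inequalities through the circuit. In this work, we derive their theorem from one exact first moment and one application of the Cauchy--Schwarz inequality. Specifically, a weighted mean of the loss is an explicit function of the width of the initialization, and this mean can change with the width only if the loss has a gradient. The resulting bound is slightly stronger than the original one. A first-moment argument also gives a short proof of their companion theorem on global observables, under a proviso without which the printed statement is false.
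\end{abstract}

\section{Introduction}

Variational quantum algorithms (VQAs) minimize the expectation of an observable over the parameters of a quantum circuit. A basic obstacle to running them at scale is the barren plateau~\cite{mcclean}: at a random starting point, the gradient may be exponentially small in the number of qubits.

Zhang, Liu, Hsieh, and Tao~\cite{zhang} proved that the choice of the initial distribution can remove this obstacle. Their main result, Theorem~4.1 of~\cite{zhang}, concerns $L$ layers of single-qubit rotations and CZ gates, measured with a Pauli observable on $S$ qubits. For Gaussian parameters of variance $\frac{1}{4S(L+2)}$, it bounds the expected squared gradient norm from below by $\frac{L}{S^S(L+2)^{S+1}}$ times a factor determined by the input state.

The original proof fixes one partial derivative, squares it, and integrates out the parameters gate by gate. It uses two second-moment lemmas and treats four parts of the circuit in turn: the two final layers, the layers after the differentiated gate, the layer of that gate, and the layers before it. In this paper, we start from a different observation: \emph{if the mean of a function changes when the distribution of its argument is widened, then the function cannot be flat}. So it suffices to compute a mean of the loss itself, and this can be done exactly. Our contributions are threefold:
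\begin{itemize}
\item We prove the main theorem of~\cite{zhang} at full strength (Theorem~\ref{thm:local}). The proof computes no second moment of the circuit and singles out no gate. The only integral it needs is the Gaussian characteristic function.
\item The same proof gains a factor $4/e$, which is optimal, and replaces the exponent $S$ by the number of $X$ and $Y$ factors in the observable.
\item We replace the long trigonometric expansions behind Theorem~4.2 of~\cite{zhang} by Taylor's formula (Theorem~\ref{thm:global}). That theorem is false in its printed generality, as Section~\ref{sec:counter} shows. We prove a corrected bound for all circuits, and recover the printed one under a proviso that covers its applications in~\cite{zhang}.
\end{itemize}

\subsection{Related work}

The later proofs known to us of bounds like Theorem~\ref{thm:local} keep the layerwise second-moment analysis of~\cite{zhang}. Wang et al.~\cite{wang} adapt it to uniform distributions on short intervals and to sums of Pauli strings, and Shi and Shang~\cite{shi} adapt it to Gaussian mixtures. Kulshrestha et al.~\cite[Theorem~3]{kul} also follow it closely. From~\cite{zhang} we keep the structural observation that the two final layers can turn the observable into a string of $Z$ matrices, which the CZ gates preserve.

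First moments have been used before in this area. Kulshrestha et al.~\cite{kul} use the damping of Pauli operators by averaged rotations, a standard fact that we recall in Lemma~\ref{lem}, as a diagnostic for initializations. They caution that a shifted mean does not by itself guarantee gradients. Our proof obtains a guarantee from the rate at which the mean changes with the width.

The closest argument to ours is due to De Luca, Sharma, and Shrivastava~\cite{deluca}. For Gaussian initialized IQP Born machines, they combine the Cauchy--Schwarz inequality with Stein's lemma to get $\operatorname{Var}[\partial_k f]\ge\gamma^2(\E\,\partial_l\partial_k f)^2$, where $\gamma^2$ is the variance of the parameters. Bounds of this type go back to Cacoullos~\cite{cacoullos}, and our inequality~\eqref{eq:cs} is a weighted relative of them. The weight matters here. For the observable $X\otimes X\otimes X$, the input $|000\rangle$, and no CZ gates, every second derivative of the loss has mean zero, although the bound of Theorem~\ref{thm:local} is positive.

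For general circuits, it is well understood that smoothness carries a large gradient or curvature at one point over to a neighborhood~\cite{park,mhiri}. Our proof of Theorem~\ref{thm:global} applies this known idea through Lindeberg's method of replacing one variable at a time.

\section{Notations and basics}

We write $[N]=\{1,\dots,N\}$ and $\partial_k=\partial/\partial\theta_k$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix. The Pauli matrices are $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(I,X,Y,Z)$, with $XY=-YX=iZ$. For $\bm i\in\{0,1,2,3\}^N$ we put $\sigma_{\bm i}=\sigma_{i_1}\otimes\cdots\otimes\sigma_{i_N}$. A Hermitian unitary $G$ generates the rotation $R_G(\theta)=e^{-i\theta G}=I\cos\theta-iG\sin\theta$. The two-qubit gate $\CZ$ is $\operatorname{diag}(1,1,1,-1)$.

\section{Framework of VQAs}

A VQA is specified by a density matrix $\rin$, a nonzero Hermitian observable $O$, and a parameterized circuit $V(\bt)$. Its loss is
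\begin{equation}\label{eq:loss}
f(\bt)=\Tr\left[V(\bt)^\dagger O V(\bt)\,\rin\right].
\end{equation}
We read this formula in the Heisenberg picture: each gate $U$, starting from the last one, acts on the observable by $P\mapsto U^\dagger PU$.

\section{Theoretical results on Gaussian initializations}

The results below are numbered like their counterparts in~\cite{zhang}.

\subsection{Local observables and independent parameters}

We consider the $N$-qubit circuit of~\cite{zhang},
\begin{equation}\label{eq:circuit}
V(\bt)=R_{L+2}\,R_{L+1}\,\CZ_L R_L\cdots\CZ_1R_1,
\qquad R_\ell=\bigotimes_{n=1}^N e^{-i\theta_{\ell,n}G_{\ell,n}}.
\end{equation}
Each $\CZ_\ell$ is an arbitrary product of CZ gates. For $\ell\in[L]$, each $G_{\ell,n}$ is an arbitrary single-qubit Hermitian unitary that anticommutes with $Z$. The two final layers have $G_{L+1,n}=X$ and $G_{L+2,n}=Y$.

\begin{theorem}\label{thm:local}
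Let $f$ be the loss of the circuit~\eqref{eq:circuit} with $O=\sigma_{\bm i}$ and any input state $\rin$. Suppose that $\sigma_{\bm i}$ has $S\ge1$ non-identity factors, of which $s$ are $X$ or $Y$. Let $\sigma_{\bm j}$ be obtained by replacing all $S$ of them with $Z$. If the parameters are independent with distribution $\mathcal N(0,\gamma^2)$, where $\gamma^2=\frac1{4S(L+2)}$, then
\begin{equation}\label{eq:main}
\E\|\nabla f\|^2
\;\ge\;\frac4e\cdot\frac{L}{S^{s}(L+2)^{s+1}}\Tr[\sigma_{\bm j}\rin]^2
\;\ge\;\frac{L}{S^{S}(L+2)^{S+1}}\Tr[\sigma_{\bm j}\rin]^2 .
\end{equation}
\end{theorem}

The last expression is the bound of~\cite{zhang}. The proof is in Appendix~\ref{app:local}, and its idea is easiest to see when $s=0$. Then $\sigma_{\bm i}$ is an eigenvector of every averaged gate. If the $SL$ parameters on its support in the first $L$ layers have standard deviation $u$, the mean loss $m(u)$ is therefore a constant times $e^{-2SLu^2}$. On the other hand, the chain rule gives $m'(u)^2\le SL\,\E\|\nabla f\|^2$. For $s>0$, we weight the loss by one Gaussian variable for each $X$ or $Y$ factor, and the same two steps apply.

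\subsection{Global observables and correlated parameters}

Next, let $O$ be arbitrary and let $h_j$ gates share the parameter $\theta_j$:
\begin{equation}\label{eq:shared}
V(\bt)=V_L(\theta_L)\cdots V_1(\theta_1),\qquad
V_j(\theta_j)=\prod_{k=1}^{h_j}W_{jk}\,e^{-i\theta_jG_{jk}/a_j}.
\end{equation}
Here the $W_{jk}$ are fixed unitaries, the $G_{jk}$ are Hermitian unitaries, and the $a_j$ are nonzero reals. Fix $\ell\in[L]$ and $\epsilon>0$, and put
\[
d=|\partial_\ell f(\bm0)|,\qquad \omega_j=2h_j/|a_j|,\qquad b_j=3h_j(h_j-1)+1 .
\]

\begin{theorem}\label{thm:global}
Let $f$ be the loss of the circuit~\eqref{eq:shared}, with independent parameters $\theta_j\sim\mathcal N(0,\gamma_j^2)$. Then $\E(\partial_\ell f)^2\ge(1-\epsilon)d^2$ whenever
\begin{equation}\label{eq:new}
\gamma_j^2\le\frac{\epsilon\,d}{L\,\omega_j^2\,\omega_\ell\,\|O\|}\qquad\text{for all }j\in[L].
\end{equation}
Provided that $h_\ell^2/a_\ell^2\le\min_j b_j$, the conclusion holds in particular whenever
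\begin{equation}\label{eq:old}
\gamma_j^2\le\frac{a_j^2\,\epsilon\,d^2}{16\,h_j^2\,b_j\,L\,\|O\|^2}\qquad\text{for all }j\in[L].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:global}. Condition~\eqref{eq:old} is the one printed in~\cite{zhang}, where the proviso is absent. Since $b_j\ge h_j^2$, the proviso holds if all $h_j$ are equal and $|a_\ell|\ge1$. It also holds if $|a_\ell|\ge h_\ell$, which covers the Givens rotations used in~\cite{zhang}. The center of the distribution plays no special role, so the noise corollary of~\cite{zhang} follows in the same form.

\begin{corollary}
For any fixed $\bt^*$, Theorem~\ref{thm:global} holds with $\theta_j\sim\mathcal N(\theta_j^*,\gamma_j^2)$ and $d=|\partial_\ell f(\bt^*)|$.
\end{corollary}

To see this, absorb each $e^{-i\theta_j^*G_{jk}/a_j}$ into $W_{jk}$.

\section{Examples}

In this section, we test the two theorems on circuits whose losses have closed forms.

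\subsection{Optimality of the constant}

Let $N=S(L+1)$. Prepare the first $S$ qubits in $|0\rangle$ and the others in the maximally mixed state, and measure $Z^{\otimes S}$ on the first $S$ qubits. Let each CZ layer couple each measured qubit to an auxiliary qubit that appears in no other CZ gate. This dephases the measured qubits after each of the first $L$ layers, so $f=\prod_{\ell=1}^{L+2}\prod_{n=1}^S\cos2\theta_{\ell,n}$. With $M=S(L+2)$ and $p=\E\sin^22\theta_{\ell,n}=\frac12(1-e^{-2/M})$, we obtain
\[
\E\|\nabla f\|^2=4Mp(1-p)^{M-1}\longrightarrow \frac4e\qquad(L\to\infty).
\]
The first bound in~\eqref{eq:main} equals $\frac4e\cdot\frac L{L+2}$ here, so the constant $4/e$ cannot be increased.

\subsection{Failure of the printed condition without the proviso}\label{sec:counter}

Take $\rin=|00\rangle\langle00|$, $O=X\otimes Z$, $V_1=R_Y(\theta_1)^2\otimes I$, and $V_2=I\otimes R_Y(\theta_2)$. Then $L=2$, $(h_1,h_2)=(2,1)$, $a_1=a_2=1$, and $f=\sin4\theta_1\cos2\theta_2$. For $\ell=1$ and $\epsilon=\frac14$ we have $d=4$, and~\eqref{eq:old} allows $\gamma_2^2=\frac18$. However, for any $\gamma_1$,
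\[
\E(\partial_1f)^2\le16\,\E\cos^22\theta_2=8(1+e^{-1})<12=(1-\epsilon)d^2 .
\]
The cause is that the parameter-shift expansion of $\partial_\ell f$ has $2h_\ell$ terms, while the proof in~\cite{zhang} counts $2h_j$ terms when it averages over $\theta_j$.

A small $|a_\ell|$ also breaks the printed statement, because rescaling $\theta_\ell$ changes $d$. Take $\rin=|0\rangle\langle0|$, $O=X$, and $V=R_Y(2\theta_1)$, so that $L=h_1=1$, $a_1=\frac12$, and $f=\sin4\theta_1$. For $\epsilon=\frac14$, condition~\eqref{eq:old} allows $\gamma_1^2=\frac1{16}$, and then $\E(\partial_1f)^2=8(1+e^{-2})<12$.

\section{Conclusions}

We have shown that the Gaussian initialization guarantees of~\cite{zhang} follow from first moments. For local observables, one exact mean and the Cauchy--Schwarz inequality give the full theorem with a better constant. For global observables, Taylor's formula gives a corrected variance condition. Like the original results, ours concern the expected squared gradient under the given distribution and do not address convergence. A natural next question is which other ansatzes admit a weight that makes the mean loss explicit.

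\appendix
\bigskip
\noindent
Appendix~\ref{app:lemma} averages a single rotation. Appendices~\ref{app:local} and~\ref{app:global} prove the two theorems. None of the proofs relies on a result from the references.

\section{Technical Lemma}\label{app:lemma}

\begin{lemma}\label{lem}
Let $G$ be a Hermitian unitary that anticommutes with $P$, and put $P(\theta)=e^{i\theta G}Pe^{-i\theta G}$. For $\xi\sim\mathcal N(0,1)$ and real $u$,
\[
\E[P(u\xi)]=e^{-2u^2}P,\qquad \E[\xi\,P(u\xi)]=2u\,e^{-2u^2}\,iGP .
\]
\end{lemma}

\begin{proof}
We have $P(\theta)=e^{2i\theta G}P=\cos(2\theta)P+\sin(2\theta)\,iGP$. Odd functions of $\xi$ have mean zero. Finally, $\E\cos(2u\xi)=e^{-2u^2}$, and differentiating in $u$ gives $\E[\xi\sin(2u\xi)]=2ue^{-2u^2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

\begin{proof}
Let $\xi_k$, for $k\in[L+2]\times[N]$, be independent standard Gaussians. Let $K=[L]\times\{n:i_n\ne0\}$, so that $|K|=SL$. Define $\bt(u)$ by $\theta_k=u\xi_k$ for $k\in K$ and $\theta_k=\gamma\xi_k$ otherwise. Thus $\bt(\gamma)$ has the distribution in the theorem. Put
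\[
w=\prod_{n:\,i_n=1}\xi_{L+2,n}\prod_{n:\,i_n=2}\xi_{L+1,n},
\qquad m(u)=\E\big[w\,f(\bt(u))\big].
\]

First, we compute $m$. By independence, we may average the gates one at a time as they act on the observable, each together with its factor of $w$ if it has one. Write $\lambda=e^{-2\gamma^2}$. By Lemma~\ref{lem}, the $R_Y$ layer and then the $R_X$ layer act on the non-identity factors of $\sigma_{\bm i}$ as
\[
X\mapsto2\gamma\lambda Z\mapsto2\gamma\lambda^2Z,\qquad
Y\mapsto Y\mapsto-2\gamma\lambda Z,\qquad
Z\mapsto\lambda Z\mapsto\lambda^2Z .
\]
Identity factors are unchanged. The result is $c\,\sigma_{\bm j}$, where $c$ does not depend on $u$ and $|c|\ge(2\gamma)^s\lambda^{2S}$. Every CZ layer fixes the diagonal matrix $\sigma_{\bm j}$. By Lemma~\ref{lem}, each of the $L$ remaining rotation layers multiplies it by $e^{-2Su^2}$. Hence
\begin{equation}\label{eq:mean}
m(u)=c\,e^{-2SLu^2}\Tr[\sigma_{\bm j}\rin].
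\end{equation}

Next, we differentiate the definition of $m$ under the expectation, which is allowed because $\nabla f$ is bounded. Each $w\xi_k$ with $k\in K$ is a product of distinct standard Gaussians, so $\E(w\xi_k)^2=1$. The chain rule and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
m'(\gamma)^2=\Big(\E\sum_{k\in K}w\xi_k\,\partial_kf(\bt(\gamma))\Big)^2\le SL\;\E\|\nabla f\|^2 .
\end{equation}
Inserting~\eqref{eq:mean} yields
\[
\E\|\nabla f\|^2\ge16SL\gamma^2c^2e^{-4SL\gamma^2}\Tr[\sigma_{\bm j}\rin]^2
\ge4SL\,(4\gamma^2)^{s+1}e^{-4S(L+2)\gamma^2}\Tr[\sigma_{\bm j}\rin]^2 .
\]
Since $4\gamma^2=\frac1{S(L+2)}$, this is the first inequality in~\eqref{eq:main}. The second holds because $4>e$ and $s\le S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

\begin{proof}
In the product $V^\dagger OV$, exactly $2h_j$ exponentials depend on $\theta_j$, and differentiating one of them inserts a matrix of norm $1/|a_j|$. By the product rule, the function $g=\partial_\ell f$ therefore satisfies, at every point,
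\begin{equation}\label{eq:der}
|g|\le\omega_\ell\|O\|,\qquad|\partial_j^2g|\le\omega_j^2\,\omega_\ell\|O\| .
\end{equation}
Let $\bt_{\le j}=(\theta_1,\dots,\theta_j,0,\dots,0)$. Taylor's formula gives
\[
\big|g(\bt_{\le j})-g(\bt_{\le j-1})-\theta_j\,\partial_jg(\bt_{\le j-1})\big|\le\tfrac12\theta_j^2\,\omega_j^2\,\omega_\ell\|O\| .
\]
The linear term has mean zero, because $\theta_j$ is centered and independent of $\bt_{\le j-1}$. Taking expectations, summing over $j$, and using~\eqref{eq:new}, we get
\[
|\E g-g(\bm0)|\le\tfrac12\,\omega_\ell\|O\|\sum_{j=1}^L\omega_j^2\gamma_j^2\le\tfrac12\,\epsilon d .
\]
Since $g^2\ge g(\bm0)^2+2g(\bm0)\big(g-g(\bm0)\big)$ and $|g(\bm0)|=d$, it follows that $\E g^2\ge(1-\epsilon)d^2$.

Finally, the right side of~\eqref{eq:old} equals the right side of~\eqref{eq:new} multiplied by
\[
\frac{d\,\omega_\ell}{4b_j\|O\|}\le\frac{\omega_\ell^2}{4b_j}=\frac{h_\ell^2}{a_\ell^2\,b_j},
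\]
where the inequality comes from~\eqref{eq:der}. Under the proviso this factor is at most $1$, so~\eqref{eq:old} implies~\eqref{eq:new}.
\end{proof}

\end{document}
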